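# The Bit Cost of Guaranteed Stopping in Distributed Optimization on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** To stop a distributed optimization method safely, the nodes must verify that the average of their gradients is small. We determine how many bits this takes, up to absolute constant factors, on every connected undirected network of known topology. Suppose that $n$ nodes hold gradients in $\mathbb R^p$ of average norm at most one, that the tolerance is $\varepsilon\le 2^{-14}$, and that a wrong stop is never allowed. Counting information carried by timing, the optimal total number of bits is

$$\Theta\Big(p\,\Big[\,n\log\frac1\varepsilon+\sum_{r=0}^{D}\mathcal N(r)\Big]\Big),$$

where $D$ is the diameter and $\mathcal N(r)$ is the least number of balls of radius $r$ that cover the network. The same formula gives the cost of quantized average consensus with guaranteed accuracy. A deterministic algorithm attains it. The lower bound allows any number of rounds, zero-error randomization, and even advice from a party who knows all the data. It also applies to digraphs through their underlying undirected graphs. At fixed tolerance, a guaranteed stop costs $\Theta(p)$ bits per node on a square grid and $\Theta(p\log n)$ on a ring.

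**Index Terms.** Distributed optimization, quantization, distributed stopping, average consensus, communication complexity.

## I. Introduction

**Motivation.** Rikos, Jiang, Charalambous and Johansson [1] seek distributed optimization methods that use short messages, refine their estimate as needed, and terminate with a performance guarantee. Their algorithms alternate gradient steps with finite-time quantized averaging and decide on termination by a unanimous one-bit vote.

In that vote, a node agrees to stop only if its own gradient is small. The rule is safe and cheap. For strongly convex costs, however, it can be met only when all local minimizers nearly coincide. In general the local gradients stay large at the optimum, and only their sum vanishes. A stopping rule for general data must verify a cancellation that is spread over the network.

The nodes can do this by rounding once and adding exactly, but the partial sums then grow with the network. They can instead round at every hop, but the errors then accumulate. Sampling avoids both problems and is sometimes wrong. We ask on which networks a few bits per node can guarantee a correct stop, and what the guarantee costs elsewhere.

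**Main Contributions.** The answer depends on one geometric quantity, the *covering sum*

$$\Phi(\mathcal G)=\sum_{r=0}^D\mathcal N(r).$$

The following results assume a known topology, gradients of average norm at most one, and $\varepsilon\le2^{-14}$.

- We give a deterministic algorithm that decides whether to stop with $O(p[n\log(1/\varepsilon)+\Phi])$ bits on every connected undirected network (Algorithm 1, Theorem 1).
- We prove a matching lower bound on every such network and in every dimension (Theorem 2). It holds even for checking a supplied proof that the average gradient is small.
- We show that the lower bound persists when each gradient has norm at most one, provided that also $\varepsilon\le c\,\Phi/(n\log n)$. This covers constant tolerance on rings, and $\varepsilon\le c/\log n$ on all networks.
- We deduce that, at fixed tolerance, a family of undirected networks admits guaranteed stopping with a bounded average number of bits per node and coordinate exactly when $\Phi=O(n)$ (Corollary 1).

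For general digraphs we obtain upper and lower bounds that need not match. They do match on the directed ring.

**Paper Organization.** Section II discusses earlier work. Sections III and IV give the notation and the problems. Section V presents the algorithm and Section VI the lower bound. Section VII evaluates the result on sensor networks, and Section VIII concludes. Two geometric lemmas are proved in the appendices.

## II. Related Works

Quantized averaging is studied in [2], and termination by max- and min-consensus in [3]. The recent algorithm in [4] combines finite-bit averaging on digraphs with a sound termination rule. Finite-bit optimization with linear convergence is developed in [5], [6]. These works analyze particular algorithms or algorithm classes.

Lower bounds on bits for convex optimization go back to Tsitsiklis and Luo [7]. Alistarh and Korhonen [8] prove bounds of the form $np\log(1/\varepsilon)$ for nodes connected through a coordinator. The first term of our formula is of this known type.

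Su and El Gamal [9] give cut-set bounds for averaging Gaussian data. Yang, Grover and Kar [10] improve them on trees, at high resolution, by showing that distortion accumulates. The effect of topology on exact function computation is studied in [11].

The closest lower bounds come from streaming, which corresponds to a path or a directed ring. Braverman, Garg and Woodruff [12] show that summing $n$ random signs to within a small multiple of $\sqrt n$ takes $\Omega(\log n)$ bits of memory, and [13] extends this to several passes. There $\varepsilon$ is about $n^{-1/2}$, so $\log n$ and $\log(1/\varepsilon)$ have the same order. Wang [14] treats constant accuracy. He proves that a deterministic algorithm making one pass needs $\Omega(p\log n)$ bits for $p$ parallel counters when $n\ge3p$. Table I compares the settings.

**Table I. Lower bounds related to averaging.**

| Work | Networks | Algorithms | Penalty growing with $n$ at fixed accuracy of the average |
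|---|---|---|---|
| [8] | Coordinator | Interactive | No |
| [10] | Trees | Fixed schedule | No |
| [12], [13] | Path, directed ring | One or several passes | No |
| [14] | Path | One pass, deterministic | Yes |
| Theorem 2 | All | Interactive, zero-error or nondeterministic | Yes, tight on undirected graphs |

Several of our tools are adapted from elsewhere. Our certificates are a form of proof-labeling scheme [15], [16]. Lemma 5 uses the random-revelation argument behind pinning lemmas and the area theorem [17], [18], and summing information over scales also underlies [12], [13]. Lemma 3 uses the principle of Jones [19] and Schul [20] that departures from a line consume length. The node weights in Theorem 2 are a proportionally fair allocation [21]. We prove all the versions that we need. The main new step is Proposition 1, which splices accepted executions so that their undetected errors point in a common direction.

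## III. Notation and Background

**Mathematical Notation and Symbols.** The norm is Euclidean and logarithms are natural. Entropy and mutual information are $H$ and $I$. The constant $c>0$ and the constants in $O$, $\Omega$ and $\Theta$ are absolute. All maps are measurable.

We use two published inequalities. The first is Talagrand's inequality $W_2^2(P,\gamma)\le2\,\mathrm{KL}(P\|\gamma)$, where $\gamma$ is the standard Gaussian law and $W_2$ is the quadratic transport distance [22]. Let $z$ be standard Gaussian in $\mathbb R^p$ and let $Y$ be any random variable. Applying the inequality conditionally on $Y$ gives a standard Gaussian $\xi$, independent of $Y$, with $\mathbb E\|z-\xi\|^2\le2I(z;Y)$. Hence

$$\mathbb E\langle z,\xi\rangle\ge p-I(z;Y),\qquad \mathbb E\big\|\mathbb E[z\mid Y]\big\|^2\le2I(z;Y).\tag{1}$$

The second is the Brunn–Minkowski inequality [23]. If nonempty measurable sets in $\mathbb R^p$ satisfy $A_1+\dots+A_k\subseteq A$, then $\sum_i\mathrm{vol}(A_i)^{1/p}\le\mathrm{vol}(A)^{1/p}$.

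**Graph-Theoretic Notions.** The network $\mathcal G=(\mathcal V,\mathcal E)$ has $n\ge2$ nodes, hop distance $d$, diameter $D$, and closed balls $\mathcal B(v,r)$. For a digraph, these notions and $\Phi$ refer to the underlying undirected graph. We fix a root $v_0$. Since $\mathcal N(0)=n$, we have $\Phi\ge n$.

**Quantizers.** Let $q_\Delta(y)$ be a nearest point to $y$ in the lattice $(\Delta/\sqrt p)\mathbb Z^p$, so that $\|q_\Delta(y)-y\|\le\Delta/2$. An integer $k$ has a prefix-free code of length $O(\log(2+|k|))$ [24]. By Jensen's inequality, $q_\Delta(y)$ therefore has one of length

$$O\big(p\log(2+\|y\|/\Delta)\big).\tag{2}$$

## IV. Problem Formulation

### A. Stopping Problems

Node $v$ holds $a_v\in\mathbb R^p$, and $\bar a=\frac1n\sum_va_v$. In each round a node may send any finite bit string to each out-neighbor. Local computation and the number of rounds are unrestricted.

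The *record* of a link lists what was sent on it, in which direction and in which round. An algorithm specifies a prefix-free code for the possible records of each link. Its *cost* is the total codeword length on the worst admissible input. Thus a link that is never used is free, and self-delimiting messages on a fixed schedule cost their length. Information conveyed by timing is charged.

A *zero-error randomized* algorithm may also use a shared random string. It must be correct for every value of the string, and its cost on an input is the expected length.

**Problem P1 (stopping test).** The nodes share a candidate $x$, and $a_v=\nabla f_v(x)$ for the local cost $f_v$. They must stop if $\|\bar a\|\le\varepsilon$ and must not stop if $\|\bar a\|>2\varepsilon$.

If the average cost is $\mu$-strongly convex, a stop certifies that $\|x-x^*\|\le2\varepsilon/\mu$.

**Problem P2 (optimization with guaranteed accuracy).** The local costs are $f_v(x)=\frac12\|x-a_v\|^2$. Every node must terminate with an estimate within $\varepsilon$ of $x^*=\bar a$.

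**Problem P3 (stopping certificate).** Each link $e$ receives a label $m_e$ from a prefix-free set. Each node accepts or rejects, seeing only $a_v$ and the labels of its own links. The requirements are:

- *Completeness:* each input with $\bar a=0$ is assigned a labeling that all nodes accept.
- *Soundness:* if $\|\bar a\|>2\varepsilon$, no labeling is accepted by all nodes.

The cost is the largest total length of an assigned labeling.

### B. Assumptions

**Assumption 1.** The network is connected and undirected, and the nodes know it.

**Assumption 2.** The admissible inputs are those with $\frac1n\sum_v\|a_v\|\le1$.

Assumption 2 fixes the unit of measurement, so that $\varepsilon$ is relative to the average size of a local gradient. We also consider a smaller class of inputs.

**Assumption 3.** The admissible inputs are those with $\|a_v\|\le1$ for every $v$.

## V. Guaranteed Stopping with Multiscale Quantization

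### A. The Algorithm

We first construct a spanning tree. Let $R_i=2^{2^i}$, and let $k\ge0$ be the least index with $R_k\ge D$. Put $\mathcal V_k=\{v_0\}$.

For $i=k-1,\dots,0$, choose a maximal set $X_i$ of nodes at pairwise distance greater than $R_i$. Every node is within $R_i$ of $X_i$. Assign a walk to each $x\in X_i$:

- If $d(x,\mathcal V_{i+1})\le2R_i$, take a shortest path to $\mathcal V_{i+1}$.
- Otherwise follow such a path for $2R_i$ steps, and then go to a nearest point of $X_i$. That point is at least $R_i$ closer to $\mathcal V_{i+1}$ than $x$ is.

Let $\mathcal V_i$ consist of $\mathcal V_{i+1}$ and the nodes of these walks. Finally, put $\mathcal V_{-1}=\mathcal V$.

For $v\in\mathcal V_i\setminus\mathcal V_{i+1}$, the parent of $v$ is the next node on a shortest path to $\mathcal V_{i+1}$ inside $\mathcal V_i$. Set $\delta_v=\varepsilon/(3R_{i+1}^2)$, and let $s_v$ be the number of nodes in the subtree of $v$.

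> **Algorithm 1: Multiscale Quantized Averaging and Stopping**
>
> **Input:** the tree, the numbers $\delta_v$ and $s_v$, and the vectors $a_v$.
>
> **Iteration:** on a fixed schedule from the leaves to the root, each node $v$ does the following.
> 1. It forms $S_v$ by adding $a_v$ to the messages of its children.
> 2. If $v\ne v_0$, it sends $q_{\delta_vs_v}(S_v)$ to its parent.
>
> **Output:** the root decides to stop if and only if $\|S_{v_0}\|\le3\varepsilon n/2$. It sends this decision and $\hat x=q_\varepsilon(S_{v_0}/n)$ down the tree.

The sets $\mathcal V_i$ are nested backbones. Data may travel a long way on a high backbone, so its links use fine quantizers. A backbone only has to pass near every node, so its size is controlled by a covering number.

### B. Analysis of Algorithm 1

**Lemma 1.** The numbers $\delta_v$ sum to at most $\varepsilon$ along every path to the root. Moreover,

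$$\sum_{v\neq v_0}\log(1/\delta_v)=O\big(n\log(2/\varepsilon)+\Phi\big).$$

*Proof.* Every node is within $R_{i+1}$ of $\mathcal V_{i+1}$. For $i\ge0$, a node of $\mathcal V_i$ therefore reaches $\mathcal V_{i+1}$ along at most $R_{i+1}/R_i$ of the walks, each of length at most $3R_i$. So a path to the root has at most $3R_{i+1}$ nodes in $\mathcal V_i\setminus\mathcal V_{i+1}$. This also holds for $i=-1$. The first claim follows from $\sum_{i\ge0}1/R_i\le1$.

For the second claim we must bound $\sum_i|\mathcal V_i\setminus\mathcal V_{i+1}|\log R_{i+1}$. The terms with $i\le2$ total $O(n)$. For $3\le i<k$ we use $|\mathcal V_i\setminus\mathcal V_{i+1}|\le3R_i|X_i|$.

Since $R_i<D$, a shortest path of length $R_i/4$ starts at each $x\in X_i$. These paths are more than $R_i/2$ apart. A ball of radius $1\le r\le R_i/4$ meets at most one of them, in at most $3r$ nodes. Hence $\mathcal N(r)\ge R_i|X_i|/(12r)$, and

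$$\sum_{\sqrt{R_i}\le r\le R_i/4}\mathcal N(r)\ge\tfrac1{48}R_i|X_i|\log R_i .$$

These ranges of $r$ are disjoint, so the remaining terms total $O(\Phi)$. ∎

**Theorem 1.** Under Assumptions 1 and 2, and for $\varepsilon\le1/2$, Algorithm 1 solves P1 and P2 at cost $O(p[n\log(1/\varepsilon)+\Phi])$.

*Proof.* The error in $S_{v_0}$ is at most $\frac12\sum_v\delta_vs_v$. This sum counts $\delta_v$ once for each node whose path to the root contains $v$. By Lemma 1 the error is at most $\varepsilon n/2$, which proves correctness for both problems.

Let $A_v$ be the sum of $\|a_u\|$ over the subtree of $v$. The same count gives $\|S_v\|\le A_v+s_v$. By (2), the message of $v$ has length

$$O\big(p\log(1/\delta_v)+p\log(1+A_v/s_v)\big).$$

At most $n/t$ nodes have $A_v/s_v>t$. Indeed, the topmost such nodes have disjoint subtrees, whose total size is at most $n/t$ by Assumption 2. Thus $\sum_v\log(1+A_v/s_v)=O(n)$. Lemma 1 bounds the other term, and the final broadcast costs $O(np\log(1/\varepsilon))$. ∎

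## VI. A Matching Lower Bound

**Theorem 2.** Let $\mathcal G$ be a connected undirected graph or a strongly connected digraph, and let $p\ge1$ and $\varepsilon\le2^{-14}$. Under Assumption 2, every certificate for P3 and every zero-error algorithm for P1 or P2 has cost

$$\Omega\big(p\,[\,n\log(1/\varepsilon)+\Phi\,]\big).$$

The same holds under Assumption 3 if, in addition, $\varepsilon\le c\,\Phi/(n\log n)$.

### A. Reduction to Certificates

Fix the random string of an algorithm. For P1, take $x=0$ and $f_v(x)=\frac12\|x+a_v\|^2$. Label each link by its record.

A node accepts if, given its input and the recorded incoming messages, it would send exactly the recorded outgoing messages. The root also requires that it would stop (for P1), or that its estimate would have norm at most $\varepsilon$ (for P2). By induction on the rounds, a labeling accepted by all nodes is the true execution. This is therefore a certificate for P3.

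The expected length of a prefix-free code is at least the entropy. So it suffices to find distributions on admissible inputs with $\bar a=0$ under which every certificate has a large value of

$$W=\sum_{e\in\mathcal E}H(m_e).$$

Averaging over the random string then covers zero-error algorithms. We treat the two terms of the bound separately.

**Lemma 2.** There is a distribution with $\bar a=0$ and $\|a_v\|\le1$ under which $W\ge\frac13np\log\frac1{3\varepsilon}$.

*Proof.* Pair up $n'=2\lfloor n/2\rfloor\ge2n/3$ nodes. Give each pair opposite vectors, uniform in the unit ball. A remaining node gets $0$.

For a paired node $v$, let $U_v$ be the set of vectors in the unit ball that it accepts with its current labels. Let $\rho_v$ be the volume of $U_v$ divided by that of the ball. Those labels occur with probability at most $\rho_v$, so their joint entropy is at least $\mathbb E\log(1/\rho_v)$.

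By soundness, $\sum_vU_v$ lies in the ball of radius $2\varepsilon n$. Brunn–Minkowski gives $\sum_v\rho_v^{1/p}\le3\varepsilon n'$. The AM–GM inequality then gives $\sum_v\log(1/\rho_v)\ge n'p\log\frac1{3\varepsilon}$. Each link is counted at most twice. ∎

### B. Blocks

The *height* of $v$ is $h(v)=d(v_0,v)$. Let $T\ge D/2$ be the largest height, and let $J$ be the largest integer with $4^J\le T+1$.

A *slab of scale $j$* consists of the nodes with height in $[i4^j,(i+1)4^j)$ for some integer $i\ge0$. A *block of scale $j$* is a connected component of such a slab that contains nodes of all $4^j$ heights. We write $j(Q)$ for the scale of a block $Q$ and $r_Q=4^{j(Q)}$ for its *width*. Put

$$\Psi=\sum_Qr_Q,$$

where the sum runs over blocks of all scales $0,\dots,J$.

The next lemma shows that this single layering accounts for the whole covering sum, up to $O(n)$.

**Lemma 3.** $\Phi\le768(\Psi+n)$.

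*Proof.* See Appendix A. ∎

For $j(Q)\ge1$, the *core* $Q^\circ$ is the part of $Q$ in the middle half of its heights. Given nonnegative node weights $\nu$, call such a block *balanced* if $\nu(Q^\circ)\ge\nu(Q)/32$.

**Lemma 4.** Suppose that $\nu(\mathcal V)\le\Psi$ and that every block has weight at least $1$. Then the balanced blocks have total width at least $\Psi/2-6n$.

*Proof.* See Appendix B. ∎

### C. Information on Random Cuts

Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[0,1]$, and independent of everything else. Put $C(\lambda)=\{t:\theta_t\le\lambda\}$. Information quantities are computed for fixed $\theta$.

**Lemma 5.** Let $(M_t)$ be finitely many discrete variables of finite entropy, and let $Z_1,\dots,Z_J$ be any random variables. If $1\ge\lambda_1\ge\dots\ge\lambda_J>0$, then

$$\sum_{j=1}^J\frac1{\lambda_j}\,\mathbb E_\theta\,I\big(Z_j;M_{C(\lambda_j)}\mid Z_{>j}\big)\le\sum_tH(M_t).$$

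*Proof.* Apply the chain rule in order of increasing $\theta_t$, and substitute $\theta_t=u\lambda_j$. The $j$th term becomes

$$\sum_t\int_0^1\mathbb E_\theta\,I\big(Z_j;M_t\mid Z_{>j},M_{C(u\lambda_j)\setminus\{t\}}\big)\,du .$$

Fix $t$, $u$ and $\theta$. Put $\lambda_0=1$ and $\eta_j=H(M_t\mid Z_{>j},M_{C(u\lambda_j)\setminus\{t\}})$. Since $C(u\lambda_j)\subseteq C(u\lambda_{j-1})$, the information in the integrand is at most $\eta_j-\eta_{j-1}$. These differences sum to at most $H(M_t)$. ∎

### D. Splicing Accepted Executions

**Proposition 1.** Let $\nu$ give positive weight to every block and satisfy

$$\sum_{Q\ni v}\frac{r_Q}{\nu(Q)}\le1\qquad\text{for every }v.\tag{3}$$

Let $S$ be the total width of the balanced blocks. Suppose that

$$S^2\ge2^{16}D\,\nu(\mathcal V),\qquad\varepsilon<2^{-11}S/\nu(\mathcal V).\tag{4}$$

Then there is a distribution with $\bar a=0$ and $\|a_v\|\le n\nu(v)/\nu(\mathcal V)$ under which $W\ge2^{-25}pS$, for every certificate that is complete and sound on inputs obeying these norm bounds.

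The input will be a sum of independent fluctuations, one for each balanced block. Short labels leave most fluctuations nearly undetermined. We redraw them piece by piece so that they all follow one Brownian motion. Each node still sees a situation that it accepts, but the average moves away from zero.

*Proof.* In this proof, $Q$ and $Q'$ range over balanced blocks. Suppose that $W<2^{-25}pS$ under the distribution defined next.

**Step 1: the input.** Let $z=(z_Q)$ be independent standard Gaussian vectors in $\mathbb R^p$. Define

$$\sigma_Q^2=\frac{r_Q}{\nu(Q)},\qquad y_v=\sum_{Q:\,v\in Q^\circ}\sigma_Qz_Q,\qquad t_v=\sum_{Q:\,v\in Q^\circ}\sigma_Q^2,$$

and put $\Gamma=\sum_v\nu(v)t_v=\sum_Q\sigma_Q^2\nu(Q^\circ)$. Balance gives $\Gamma\ge S/32$.

Let $\hat y_v$ be the projection of $y_v$ onto the ball of radius $8\sqrt p$. Set

$$b=\frac{\sum_v\nu(v)\hat y_v}{\nu(\mathcal V)},\qquad a_v=\frac{n\nu(v)}{\nu(\mathcal V)}\cdot\frac{\hat y_v-b}{16\sqrt p}.$$

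This input has mean zero and obeys the norm bounds. The assigned labels are functions of $z$, and all nodes accept them.

**Step 2: what the cuts reveal.** For $0\le t\le T+1$, let $M_t$ collect the labels of the links between heights $t-1$ and $t$. Then $\sum_tH(M_t)\le W$. Let $Z_j$ collect the vectors $z_Q$ of scale $j$. For all $j\ge0$, put

$$\lambda_j=\min\{1,16\cdot4^{-j}\},\qquad Y_j=\big(Z_{>j},M_{C(\lambda_j)}\big).$$

Thus $Y_{j-1}$ determines $Y_j$ and $Z_j$, and $Y_0$ determines $z$.

For $\ell\ge0$, write $I_{Q,\ell}=I(z_Q;Y_{j(Q)+\ell})$. Independence of the $z_Q$ gives

$$\sum_{Q:\,j(Q)=j}I_{Q,\ell}\le I\big(Z_j;M_{C(\lambda_{j+\ell})}\mid Z_{>j}\big).$$

Lemma 5, applied with the densities $\lambda_{j+\ell}$, yields

$$\sum_Qr_Q\,\mathbb E_\theta I_{Q,\ell}\le16\cdot4^{-\ell}\,W.\tag{5}$$

**Step 3: the splice.** Fix $\theta$. Delete the links between heights $t-1$ and $t$ for every $t\in C(\lambda_j)$, and call the remaining components *$j$-cells*. Each $(j-1)$-cell lies in one $j$-cell. A $j$-cell *serves* $Q$ if $j(Q)=j$ and the cell is contained in $Q$.

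Let $\beta$ be an independent standard Brownian motion in $\mathbb R^p$, and put $w=\beta(1)$. Initially all $J$-cells hold the same sample of $Y_J$ and a clock $\tau=0$. For $j=J,\dots,1$, each $j$-cell does the following with its value of $Y_j$, using fresh auxiliary randomness.

1. If it serves $Q$, it forms $\xi=(\beta(\tau+\sigma_Q^2)-\beta(\tau))/\sigma_Q$. It draws $z_Q$ given $(Y_j,\xi)$ from the coupling in (1), and adds $\sigma_Q^2$ to its clock.
2. It draws $Y_{j-1}$ from the original conditional law given $Y_j$, and given $z_Q$ if that was drawn.
3. It passes this value and its clock to all its $(j-1)$-cells.

By (3), no clock exceeds $1$. In the end each node $v$ holds a copy $z^v$ of the whole family $z$.

*Each $z^v$ has the law of $z$.* The cells containing $v$ use consecutive disjoint time intervals, which are fixed by $\theta$. Each $\xi$ is therefore a standard Gaussian independent of the value held so far. So each draw has the correct conditional law.

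*Neighbors agree on the label of their link.* If the link is not deleted at scale $1$, its ends hold the same copy. Otherwise let $j\le J$ be the largest scale at which it is deleted. Both ends receive the same value of $Y_j$, which contains the label, and later draws preserve it.

Give node $v$ the input $a_v(z^v)$. This input obeys the norm bounds and has a labeling that all nodes accept. By soundness, its average $\tilde a$ satisfies $\|\tilde a\|\le2\varepsilon$ almost surely. Hence

$$\mathbb E\langle\tilde a,w\rangle\le2\varepsilon\sqrt p.\tag{6}$$

**Step 4: correlation with $w$.** Fix $v$ and $\theta$. The vector $w$ is the sum of the increments $\sigma_{Q'}\xi_{Q'}$ used by the cells containing $v$, plus a centered remainder independent of $z^v$. For $v\in Q^\circ$, we evaluate $\mathbb E\langle z_Q^v,\xi_{Q'}\rangle$ in three cases.

- If $j(Q')<j(Q)$, the increment is used after $z_Q^v$ is drawn. The value is $0$.
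- If $j(Q')=j(Q)$, then $Q'=Q$. By (1) the value is at least $p-I_{Q,0}$.
- If $j(Q')=j(Q)+\ell+1$ with $\ell\ge0$, then $z_Q^v$ and $\xi_{Q'}$ are conditionally independent given the value of $Y_{j(Q)+\ell}$ held by $v$. By (1) and Cauchy–Schwarz, the value is at least $-\sqrt{2pI_{Q,\ell}}$.

The cell of $v\in Q^\circ$ serves $Q$ whenever a cut falls in each outer quarter of the slab. This has probability at least $1-2e^{-4}\ge0.96$ over $\theta$.

Now multiply by $\nu(v)\sigma_Q\sigma_{Q'}$, sum, and average over $\theta$. Note that $\sigma_Q^2\nu(Q^\circ)\le r_Q$. By (5), the second case contributes at least $0.96\,p\Gamma-16W$.

In the third case, fix $\ell$. For each $v$, different blocks $Q$ correspond to different blocks $Q'$. Cauchy–Schwarz and (5) bound the loss by

$$\Big(\sum_{Q'}\sigma_{Q'}^2\nu(Q')\Big)^{1/2}\Big(2p\sum_Qr_Q\,\mathbb E_\theta I_{Q,\ell}\Big)^{1/2}\le2^{-\ell}\sqrt{32\,pSW}.$$

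Sum over $\ell$, and use $S\le32\Gamma$ and $W<2^{-20}p\Gamma$. This gives

$$\sum_v\nu(v)\,\mathbb E\langle y_v(z^v),w\rangle\ge0.96\,p\Gamma-16W-12\sqrt{pSW}\ge0.89\,p\Gamma.\tag{7}$$

**Step 5: projection and centering.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We have $\|y_v-\hat y_v\|\le\|y_v\|^2/(32\sqrt p)$ and $\mathbb E\|y_v\|^4\le3t_v^2p^2$. Therefore

$$\|y_v-\hat y_v\|_{L^2}\le0.06\,t_v\sqrt p .$$

Blocks of one scale are disjoint, and $\sum_{j\le J}4^j\le3D$. By (4),

$$\Big\|\sum_v\nu(v)y_v\Big\|_{L^2}^2=p\sum_Q\sigma_Q^2\nu(Q^\circ)^2\le p\sum_Qr_Q\nu(Q)\le3pD\,\nu(\mathcal V)\le\frac{p\Gamma^2}{16}.$$

It follows that $\nu(\mathcal V)\|b\|_{L^2}\le0.31\sqrt p\,\Gamma$.

Each $z^v$ has the law of $z$, and $\|w\|_{L^2}=\sqrt p$. Replacing $y_v$ by $\hat y_v-b$ in (7) thus loses at most $0.37\,p\Gamma$. We conclude that

$$\mathbb E\langle\tilde a,w\rangle\ge\frac{\sqrt p\,\Gamma}{32\,\nu(\mathcal V)}\ge\frac{2^{-10}\sqrt p\,S}{\nu(\mathcal V)}>2\varepsilon\sqrt p,$$

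which contradicts (6). ∎

### E. Proof of Theorem 2

Lemma 2 gives the term $np\log(1/\varepsilon)$ under either assumption. If $\Psi<2^{22}n$, then $\Phi=O(n)$ by Lemma 3 and we are done. Suppose that $\Psi\ge2^{22}n$. Then $\Psi\ge\Phi/1536$, and it suffices to apply Proposition 1 with $S\ge\Psi/4$.

*Under Assumption 2.* Let $\nu\ge0$ maximize

$$\sum_Qr_Q\log\nu(Q)-\nu(\mathcal V),$$

where the sum runs over all blocks. The maximum exists because the superlevel sets are compact. The derivative in $\nu(v)$ is nonpositive there, which is (3). In particular $\nu(Q)\ge r_Q\ge1$. Optimality under rescaling gives $\nu(\mathcal V)=\Psi$.

Lemma 4 yields $S\ge\Psi/4$. Both conditions in (4) follow from $D\le n$, $\Psi\ge2^{22}n$ and $\varepsilon\le2^{-14}$. Every input obeying the norm bounds of Proposition 1 satisfies Assumption 2.

*Under Assumption 3.* Take $\nu(v)=J+1$ for all $v$, so that the norm bounds become $\|a_v\|\le1$. Since $|Q|\ge r_Q$, condition (3) holds. Balance is unchanged by rescaling, so Lemma 4 for unit weights gives $S\ge\Psi/4$.

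A shortest path from the root to height $T$ meets at least $(T+1)/(2\cdot4^j)$ blocks of each scale $j\le J$. Hence $\Psi\ge D(J+1)/4$. Together with $\Psi\ge2^{22}n$, this gives the first condition in (4). The second follows from $\varepsilon\le c\,\Phi/(n\log n)$ for small $c$, because $J+1=O(\log n)$. ∎

Theorems 1 and 2 and the reduction in Section VI-A give the characterization.

**Corollary 1.** Under Assumptions 1 and 2, and for $\varepsilon\le2^{-14}$, the optimal cost of each of P1, P2 and P3 is

$$\Theta\big(p\,[\,n\log(1/\varepsilon)+\Phi(\mathcal G)\,]\big).$$

For P1 and P2 this holds both for deterministic and for zero-error algorithms. At fixed $\varepsilon$, a family of networks has cost $O(np)$ if and only if $\Phi=O(n)$.

**Remark 1 (The role of the guarantee).** Under Assumption 3, suppose that failure with probability $\delta$ is acceptable. The nodes can sample $\lceil4/(\delta\varepsilon^2)\rceil$ inputs with shared randomness, round them with $q_\varepsilon$, and add them exactly along a spanning tree. By Chebyshev's inequality this solves P2 with $O(np\log\frac1{\delta\varepsilon})$ bits on every network. On a ring at fixed $\varepsilon$ and $\delta$, never being wrong thus costs an extra factor $\Theta(\log n)$.

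**Remark 2 (Digraphs).** On a strongly connected digraph of directed diameter $D'$, run Algorithm 1 on a shortest-path in-tree with $\delta_v=\varepsilon/D'$, and broadcast on an out-tree. The cost is $O(np\log(D'/\varepsilon))$. Theorem 2 shows that this is optimal on the directed ring, also under Assumption 3 for small enough $\varepsilon$.

**Remark 3 (Streaming).** A deterministic streaming algorithm with $k$ passes and $s$ bits of memory is a directed-ring algorithm with $ks$ bits per link. Estimating the mean of $n$ vectors of the unit ball to a small constant accuracy therefore requires $ks=\Omega(p\log n)$. This is a counterpart of the bound in [14] for any number of passes.

## VII. Application: Sensor Fusion for Target Localization

Problem P2 is the localization problem of [1] with equally weighted sensors, where $a_v$ is a measurement of the target. Corollary 1 gives its cost for any undirected deployment. The lower bound also applies to every optimization method that guarantees its accuracy on a class containing these quadratics.

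Covering numbers are easy to estimate, since

$$\frac n{\max_v|\mathcal B(v,r)|}\le\mathcal N(r)\le\frac n{\min_v|\mathcal B(v,\lfloor r/2\rfloor)|}.$$

The right side follows by taking a maximal set of nodes more than $r$ apart. In particular, $\Phi=O(n\log(D+1))$ on every network.

If all balls of radius $r$ have size within a constant factor of $g(r)$, the optimal average number of bits per sensor and coordinate is

$$\Theta\Big(\log\frac1\varepsilon+\sum_{r=0}^D\frac1{g(r)}\Big).$$

For such networks, a budget independent of their size suffices exactly when these sums stay bounded. Table II gives examples.

**Table II. Bits per sensor and coordinate for a guaranteed stop, at fixed $\varepsilon\le2^{-14}$ under Assumptions 1 and 2.**

| Network | Optimal order |
|---|---|
| Star, square grid, bounded-degree expander | $1$ |
| $a\times b$ grid with $a\ge b$ | $1+(\log a)/b$ |
| Uniform ball growth $g(r)=(r+1)\log(r+2)$ | $\log\log n$ |
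| Path or ring | $\log n$ |
| Comb with $\sqrt n$ teeth of length $\sqrt n$ | $\log n$ |

The grid entries use $\mathcal N(r)=\Theta((a/r)(1+b/r))$ for $1\le r\le D$. The comb entry uses $\mathcal N(r)=\Theta(n/r)$ for $1\le r\le\sqrt n/8$.

The comb and the square grid have the same order of size and diameter, yet their costs differ by a factor $\log n$. A corridor of length $a$ can stop safely with a constant budget per sensor exactly when its width is $\Omega(\log a)$.

## VIII. Conclusions and Future Directions

For gradients of bounded average norm and small tolerance, we determined the bit cost of guaranteed stopping on every known undirected network. The topology enters only through the covering sum. One sweep up and down a suitable tree is optimal, and further interaction, zero-error randomization and outside advice save at most a constant factor.

Three questions remain open. The first is the exact cost of algorithms on general digraphs. The second is the cost under Assumption 3 when $\varepsilon$ exceeds $c\,\Phi/(n\log n)$, where small parts of the network may be ignored. The third is how the cost grows as a positive failure probability tends to zero.

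## Appendix A: Proof of Lemma 3

Give a set $U\subseteq\mathcal V$ the *price* $\operatorname{diam}U+1$, with distances measured in $\mathcal G$. Let $\mathcal L(s)\le n$ be the least total price of a cover of $\mathcal V$ by sets of diameter at most $s$.

Sets covering a path from $u$ to $u'$ have total price greater than $d(u,u')$. Indeed, $d(u,\cdot)$ takes every integer value from $0$ to $d(u,u')$ on the path, and at most $\operatorname{diam}U+1$ values on $U$.

Fix $r=4^j$ with $256r\le D$. Let $X$ be a maximal set of nodes at pairwise distance greater than $256r$, so that $\mathcal N(256r)\le|X|$. At most one point of $X$ has height below $30r$.

For any other $x\in X$, the first $2r$ steps of a shortest path to the root cross a whole slab of scale $j$. They thus meet a block $Q(x)$, all of whose heights are at least $28r$, at a node $u$ with $d(x,u)\le2r$. Call $x$ *narrow* if $Q(x)\subseteq\mathcal B(u,50r)$, and *wide* otherwise.

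Distinct narrow points have distinct blocks. Let $k_j$ be the number of blocks of scale $j$ and $k'_j$ the number of wide points. Then

$$\mathcal N(256\cdot4^j)\le1+k_j+k_j'.\tag{8}$$

We claim that

$$\mathcal L(256r)\le\mathcal L(r)-15r\,k_j'.\tag{9}$$

Take an optimal cover for $\mathcal L(r)$ and a wide point $x$. The block $Q(x)$ contains a path $P$ that starts at $u$, stays in $\mathcal B(u,50r)$, and ends at distance $50r$ from $u$. The sets meeting $P$ have total price $A\ge50r$.

Join two of these sets when they contain equal or consecutive nodes of $P$. The resulting graph is connected. A spanning tree of it has a weighted centroid $U_0$, that is, a set whose removal leaves branches of price at most $A/2$ each. Choose $o\in U_0\cap P$. Every set meeting $P$ lies in $\mathcal B(o,A/2+r)$.

Follow a shortest path from $o$ toward the root, and let $P'$ be its part at distances $2r,\dots,20r$ from $o$. A set meeting $P$ has all its heights above $h(o)-2r$, so it misses $P'$. The sets meeting $P'$ have total price at least $18r$ and lie within $21r\le A/2$ of $o$.

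Replace the sets meeting $P$ or $P'$ by their union. Its price is at most $A+3r$, so we save at least $15r$. The union lies in $\mathcal B(x,73r)$. Its diameter is therefore at most $256r$, and different wide points use different sets. This proves (9).

Summing (9) over $j$ gives $15\sum_j4^jk_j'\le4n$. Since $\mathcal N$ is nonincreasing, (8) yields

$$\Phi\le256n+768\sum_{j:\,256\cdot4^j\le D}4^j(1+k_j+k_j')\le768(\Psi+n).\qquad∎$$

## Appendix B: Proof of Lemma 4

Let $Q$ be a block of scale $j\ge1$. Follow a shortest path toward the root from a highest node of $Q$. It meets four blocks $Q_1,\dots,Q_4\subseteq Q$ of scale $j-1$, one in each quarter of the slab. Call them the *children* of $Q$. The middle two, $Q_2$ and $Q_3$, lie in $Q^\circ$.

This arranges all blocks into disjoint complete four-ary trees with leaves of scale $0$. Let $\mathcal R$ be the set of their top blocks. Counting leaves and levels gives

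$$\sum_{Q\in\mathcal R}r_Q\le n,\qquad\sum_{Q\in\mathcal R}(j(Q)+1)\,r_Q=\Psi.$$

Put $F(Q)=r_Q\log(\nu(Q)/r_Q)$. Then

$$F(Q)-\sum_{i=1}^4F(Q_i)=-\frac{r_Q}4\log\prod_{i=1}^4\frac{4\nu(Q_i)}{\nu(Q)}.$$

By AM–GM the product is at most $1$. If $Q$ is unbalanced, it is at most $256\cdot\frac14\cdot\frac1{64^2}=\frac1{64}$, and the right side is then at least $r_Q$.

The leaves have $F\ge0$. Summing over each tree shows that the unbalanced blocks of positive scale have total width at most $\sum_{Q\in\mathcal R}F(Q)$.

Apply $\log x\le x/K+\log K$ with $K=8(j+1)^2$, for which $\log K\le(j+1)/4+5$. A block of scale $j$ then satisfies

$$F(Q)\le\frac{\nu(Q)}{8(j+1)^2}+\frac{(j+1)r_Q}4+5r_Q.$$

Blocks of one scale are disjoint, so

$$\sum_{Q\in\mathcal R}F(Q)\le\frac{\nu(\mathcal V)}4+\frac\Psi4+5n\le\frac\Psi2+5n.$$

The blocks of scale $0$ have total width at most $n$. The balanced blocks account for the rest of $\Psi$, which is at least $\Psi/2-6n$. ∎
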